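# Sharp Error Bounds for Label Aggregation against Sophisticated Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many binary tasks $k$ colluding workers can cause to be mislabeled when honest workers label correctly on an arbitrary assignment graph. Jagabathula, Subramanian and Venkataraman bounded this number for their algorithm by $D_{2k}$, where $D_j$ is the sum of the $j$ largest degrees in an optimal semi-matching of the honest graph. They conjectured the bound $D_k$. We prove this conjecture and then go below it. A randomized polynomial-time rule that is given only the labels and $k$ makes at most $D_k/(2\sqrt2-1)\approx0.547\,D_k$ errors in expectation, and no rule with this input has a smaller constant. Given one more number, the optimal constant becomes $1/2$. We also come within a factor $4/3$ of their lower bound on every graph, in time exponential only in $k$. Under the planted clique hypothesis, the best such factor in polynomial time is exactly $2$.

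## 1 Introduction

A crowdsourcing platform must combine labels from workers whose identities it cannot check. Some of them may coordinate, watch what the others submit, and answer many tasks correctly in order to be believed on the rest. The damage they can do depends on the assignment graph, since tasks that rest on a small group of honest workers are the easiest to contest.

Jagabathula, Subramanian and Venkataraman [1] (journal version [2]) formalized this threat as *sophisticated adversaries*. Let $d_1\ge d_2\ge\cdots$ be the worker degrees in an optimal semi-matching of the honest graph, and let $D_j=d_1+\dots+d_j$. Their main guarantee [1, Theorem 4] is that $k$ adversaries affect at most $D_{2k}$ tasks under penalty-based aggregation. They proved the bound $D_k$ when at most one adversary ever labels correctly, and conjectured it in general. They also showed [1, Theorem 3] that every rule can be forced to make $L=\Phi(k)/2$ errors, where $\Phi(k)$ is the largest number of tasks whose honest labels all come from some $k$ workers.

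**Main results.** We determine the smallest $c$ for which some rule guarantees at most $cD_k$ expected errors on all graphs. The answer depends on what the rule is told (Theorems 1–3).

| Input to the rule | Optimal $c$ | Polynomial-time rule attaining it |
|---|---|---|
| labels | $1$ | the algorithm of [1] |
| labels and $k$ | $c^*=1/(2\sqrt2-1)$ | LAYERED |
| labels, $k$ and $d_k$ | $1/2$ | LINEAR |

The first row settles the conjecture, and the second is our main result. The two new rules also satisfy bounds with the concave envelope of $\Phi$ in place of $D_k$. It follows that $L$ is the exact minimax error whenever $\Phi$ meets its envelope at $k$.

We then compare directly with $L$ on every graph (Theorem 4). A rule running in time $2^k$ times a polynomial makes at most $4L/3$ expected errors. In polynomial time $2L$ is attainable, and a smaller factor would refute the planted clique hypothesis.

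**Additional Related Work:** Arbitrary adversaries are also treated in [3, 4, 5]. These papers allow noisy honest workers, which we do not, but they need a designed, dense or robustly connected assignment. For a single task, Guo and Kong [6] prove the optimality of a randomized truncated mean. LINEAR has a similar clipped form.

Our rules let each worker split one vote among her tasks. Splitting unsigned votes to minimize a sum of squares is used in committee elections [7]. The level-set argument behind it goes back to Fujishige's minimum-norm base [8], and its link to size-constrained dense subgraphs appears in [9]. We use a signed version in which opposing votes cancel. Theorem 1 uses the alternating paths of [10]. For reductions to dense subhypergraph problems related to ours, see [11, 12]; the latter also uses cliques as hyperedges.

## 2 Model and aggregation algorithms

**Notation.** The set $\mathcal T$ contains $m$ tasks with true labels $y_t\in\{-1,1\}$. Worker $w$ gives task $t$ the label $\mathcal L_{wt}\in\{-1,0,1\}$, where $0$ means no label, and $\mathcal T_w$ is the set of tasks she labels. Workers may be idle, and $n$ counts those who are not. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

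**Worker model.** We keep the setting of [1, Theorem 4]. The workers are $H\cup A$, with $|A|=k\ge1$. The honest workers $H$ label correctly along a bipartite graph $\mathcal B_H$ in which every task has a neighbor. The adversaries $A$ choose their rows of $\mathcal L$ arbitrarily. They know everything except the coins of the rule.

A task is *affected* if the output differs from $y_t$. Let $\mathrm{Aff}(R,\mathcal B_H,k)$ be the expected number of affected tasks under rule $R$, maximized over $y$ and the adversaries' labels. Rules are *anonymous*: permuting the rows of $\mathcal L$ does not change the distribution of the output. Let $\mathrm{OPT}(\mathcal B_H,k)$ be the infimum of $\mathrm{Aff}$ over all such rules, including rules tailored to $\mathcal B_H$ and $k$.

**Graph parameters.** A semi-matching assigns each task to one adjacent worker. It is *optimal* if it minimizes $\sum_w \deg(w)(\deg(w)+1)/2$, and an optimal one can be found in polynomial time [10]. Fix an optimal semi-matching $M_H$ of $\mathcal B_H$. Write $d_h$ for the degree of worker $h$ in it, and $d_1\ge d_2\ge\cdots$ for the sorted degrees, padded with zeros.

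For $U\subseteq\mathcal T$, let $\mathrm{PreIm}(U)$ be the set of honest workers who label a task of $U$. Define

$$\Phi(k)=\max\{|U|:|\mathrm{PreIm}(U)|\le k\},\qquad L=\Phi(k)/2,$$

$$\delta(\lambda)=\max_{U\subseteq\mathcal T}\big(|U|-\lambda|\mathrm{PreIm}(U)|\big),\qquad \widehat\Phi(k)=\min_{\lambda\ge0}\big(\lambda k+\delta(\lambda)\big).$$

Thus $\widehat\Phi$ is the concave envelope of $\Phi$. Since $|U|\le\sum_{h\in\mathrm{PreIm}(U)}d_h$, we have $\delta(\lambda)\le\sum_h(d_h-\lambda)_+$. Hence

$$2L=\Phi(k)\le\widehat\Phi(k)\le kd_k+\delta(d_k)\le D_k.\tag{1}$$

Equality holds throughout if $d_k\ge d_{k+1}+2$. In that case a task assigned to one of the top $k$ workers has no honest neighbor outside them, since reassigning it would lower the cost.

**Penalty-based aggregation [1].** Unanimous tasks receive their common label. Every other task is a *conflict task* and is split into two copies, one per label, each adjacent to the workers who gave that label. An optimal semi-matching assigns the copies to workers, and the *load* of a worker is the number of copies she holds. The output is the label whose holder has the smaller load. A tie counts as an error.

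**Balanced voting.** Our rules share the following scheme.

> **Algorithm 1** BALANCED VOTE
>
> 1. Choose weights $z_{wt}\ge0$ for $t\in\mathcal T_w$, summing to $1$ for each non-idle worker, that minimize $\sum_t b_t^2$, where $b_t=\sum_w\mathcal L_{wt}z_{wt}$.
> 2. If $b_t=0$, label $t$ by a fair coin. Otherwise output $-\mathrm{sgn}(b_t)$ with probability $q_t$ and $\mathrm{sgn}(b_t)$ with probability $1-q_t$. All coins are independent.

Step 1 is a convex quadratic program with rational data, so it can be solved exactly in polynomial time [13]. The vector $b$ of *margins* is the minimum-norm point of a convex set that does not depend on the order of the workers. In particular it is unique.

We use three choices of $q$. The rule **LINEAR**$(\lambda)$ takes $q_t=\frac12(1-\lambda|b_t|)_+$. The other two need only $k$.

> **Algorithm 2** LAYERED$(k)$
>
> 1. Set $\kappa=k-\frac12(n-\|b\|_1)$. If $\kappa\le0$, return $q=0$.
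> 2. Number the tasks of nonzero margin $1,\dots,m'$ so that $\beta_i=|b_i|$ is nondecreasing. Put $s_j=(\beta_1+\dots+\beta_j)/\kappa$ and $\omega_j=1/\beta_j-1/\beta_{j+1}$, with $1/\beta_{m'+1}=0$.
> 3. Return $q_i=\beta_i\sum_{j\ge i}\omega_j\,\rho(s_j)$, where
> $$\rho(s)=\begin{cases}1/2,& s\le1,\\ 1/(s^2-s+2),&1<s\le2,\\ 0,&s>2.\end{cases}$$

Since $\omega_j\ge0$ and $\beta_i\sum_{j\ge i}\omega_j=1$, each $q_i$ lies in $[0,1/2]$.

A worker *contradicts* a labeling $y'$ if she gives some task $t$ the label $-y'_t$. Call $y'$ *plausible* if at most $k$ workers contradict it and the other workers together label every task. The true labeling is plausible.

> **Algorithm 3** FARTHEST$(k)$
>
> 1. Find the lexicographically first plausible $y^*$ that maximizes the size of $X^*=\{t:y^*_tb_t<0\}$. If there is no plausible labeling, take $X^*=\emptyset$.
> 2. Return $q_t=1/3$ for $t\in X^*$ and $q_t=0$ otherwise.

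## 3 Theoretical Results

All proofs are in the supplementary material.

**Hard penalty.** We start with the conjecture of [1].

**Theorem 1.** *Under penalty-based aggregation, with any choice of optimal semi-matching, $k$ adversaries affect at most $D_k$ tasks.*

**Balanced voting.** Our main result lowers this bound.

**Theorem 2.** *Let $c^*=1/(2\sqrt2-1)$. For every $\mathcal B_H$ and $k$:*

1. $\mathrm{Aff}(\mathrm{LAYERED}(k),\mathcal B_H,k)\le c^*\,\widehat\Phi(k)\le c^*D_k$.
2. *For every $\lambda\ge0$, $\mathrm{Aff}(\mathrm{LINEAR}(\lambda),\mathcal B_H,k)\le\frac12(\lambda k+\delta(\lambda))$. This bound is at most $D_k/2$ for $\lambda=d_k$, and equals $\widehat\Phi(k)/2$ for the best $\lambda$.*

The proof reduces an arbitrary graph to a knapsack problem. Votes that cancel account for $\frac12(n-\|b\|_1)$ units of adversarial weight. This leaves a budget $\kappa$, and a task whose margin has the wrong sign uses $|b_t|$ of it. The function $\rho$ handles the case of equal margins, and the weights $\omega_j$ decompose general margins into that case.

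The rules ignore idle workers. They can therefore be run with an upper bound on the number of adversaries, which then replaces $k$ in the guarantee.

**Fundamental limits.** None of the three constants can be lowered, even with unlimited computation.

**Theorem 3.** *Suppose a randomized rule satisfies $\mathrm{Aff}\le cD_k$ for all $\mathcal B_H$ and $k$.*

1. *If it is given only $\mathcal L$, then $c\ge1$.*
2. *If it is given only $\mathcal L$ and $k$, then $c\ge c^*$.*
3. *Even if it is tailored to $\mathcal B_H$ and $k$, we have $c\ge1/2$. More precisely, $\mathrm{OPT}(\mathcal B_H,k)\ge L$ on every graph.*

Part 3 is [1, Theorem 3], whose argument also covers randomized rules.

**Guarantees relative to the lower bound.** On some graphs $\widehat\Phi(k)$ is much larger than $\Phi(k)$, so we also seek bounds in terms of $L$ itself. We use the *planted clique hypothesis* in the following form: no randomized polynomial-time test distinguishes, with constant advantage, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^{1/3}\rfloor$ random vertices.

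**Theorem 4.**

1. *FARTHEST$(k)$ runs in time $2^k\,\mathrm{poly}(|H|+k,m)$ and satisfies $\mathrm{Aff}\le\frac43L$ on every graph.*
2. *Algorithm 1 with $q=0$ satisfies $\mathrm{Aff}\le2L$ on every graph. Under the planted clique hypothesis, for every fixed $\varepsilon>0$, no randomized polynomial-time rule given $\mathcal L$ and $k$ satisfies $\mathrm{Aff}\le(2-\varepsilon)L$ on every graph.*

Together, Theorems 2–4 give

$$L\le\mathrm{OPT}(\mathcal B_H,k)\le\min\Big\{\tfrac43L,\ \tfrac12\widehat\Phi(k)\Big\}.$$

In particular $\mathrm{OPT}=L$ whenever $\Phi(k)=\widehat\Phi(k)$, and $\mathrm{OPT}=D_k/2$ whenever $d_k\ge d_{k+1}+2$.

**The role of randomness.** Constants below $1$ require a way to break symmetry between tasks. Suppose one worker labels every task $1$ and another labels every task $-1$. A deterministic rule that is symmetric in both workers and tasks gives all tasks the same label, so it can be wrong on all $m=D_1$ of them. If the rule may use the order of the tasks, coins can be avoided at an additive cost.

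**Proposition 5.** *Let $\mu$ be the bound of Theorem 2 or 4 for LINEAR, LAYERED or FARTHEST. Some deterministic anonymous rule with the same input affects at most $\mu+\sqrt{2k\mu}+2k/3$ tasks.*

We do not claim that this deterministic rule is efficient.

## 4 Conclusions

The guarantee $D_{2k}$ of [1] improves to $D_k$ for the original algorithm, to $D_k/(2\sqrt2-1)$ when $k$ is known, and to $D_k/2$ when $d_k$ is known. Each constant is optimal. Relative to $L$, the best factor for a computationally unrestricted rule given $k$ lies between $2c^*\approx1.094$ and $4/3$, by (1) and Theorems 3 and 4. We leave its exact value open. Our results are worst-case guarantees for error-free honest workers, and we have not tested the rules on data.

# Supplementary Material

## A Proofs of the theorems

Two lemmas about balanced votes come first. Let $g_t$ and $f_t$ be the total weight that $z$ places on the correct and the incorrect label of task $t$. Put

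$$u_t=y_tb_t=g_t-f_t,\qquad X=\{t:u_t<0\},\qquad\mathcal T_0=\{t:b_t=0\}.$$

**Lemma 1.** If $z_{wt}>0$, then $\mathcal L_{wt}b_t\le\mathcal L_{wt'}b_{t'}$ for every $t'\in\mathcal T_w$.

*Proof.* Moving weight $\epsilon$ of worker $w$ from $t$ to $t'\ne t$ changes the objective by $2\epsilon(\mathcal L_{wt'}b_{t'}-\mathcal L_{wt}b_t)+2\epsilon^2$. This must be nonnegative for all small $\epsilon>0$. □

**Lemma 2.** With $\kappa=k-\frac12(n-\|b\|_1)$, we have

$$\sum_{t\in X}|b_t|\le\kappa,\tag{2}$$

and for every $\lambda\ge0$,

$$\lambda\kappa+\sum_{t\in\mathcal T}\big(1-\lambda(u_t)_+\big)_+\le\lambda k+\delta(\lambda).\tag{3}$$

*Proof.* Let $\tau=\sum_t\min(g_t,f_t)$. Since $\sum_t(g_t+f_t)=n$ and $|g_t-f_t|=|b_t|$, we have $\kappa=k-\tau$. Only adversaries put weight on incorrect labels, so

$$k\ge\sum_tf_t=\tau+\sum_t(u_t)_-.$$

This is (2).

For $\lambda=0$, both sides of (3) equal $m$. For $\lambda>0$, let $U=\{t:u_t\le1/\lambda\}$. An honest worker $h$ has $\mathcal L_{ht}b_t=u_t$ on all her tasks. By Lemma 1, if she labels any task of $U$, her whole vote lies in $U$. Therefore

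$$|\mathrm{PreIm}(U)|\le\sum_{t\in U}g_t\le\tau+\sum_{t\in U}(u_t)_+.$$

It follows that

$$\delta(\lambda)\ge\sum_{t\in U}\big(1-\lambda(u_t)_+\big)-\lambda\tau=\sum_{t\in\mathcal T}\big(1-\lambda(u_t)_+\big)_+-\lambda\tau.$$

Adding $\lambda k$ gives (3). □

### A.1 Proof of Theorem 1

Let $M$ be the semi-matching computed by the algorithm, and let $\ell_w$ be the load of $w$. Each conflict task has a correct copy and an incorrect copy. Only adversaries can hold incorrect copies.

**Lemma 3.** For every integer $\lambda\ge0$, the workers of load greater than $\lambda$ hold at most $\sum_{h:d_h>\lambda}d_h$ correct copies in total.

*Proof.* Build a directed multigraph on the workers, with loops allowed. For each conflict task, draw an arc from the holder of its correct copy in $M$ to its worker in $M_H$. The out-degree $o_w$ is the number of correct copies that $w$ holds. An honest worker $h$ has $o_h=\ell_h$ and in-degree at most $d_h$. Adversaries have in-degree $0$.

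Consider a simple path from $w$ to $w'\ne w$. In $M$, move the correct copy of each arc of the path from its tail to its head. This transfers one unit of load from $w$ to $w'$, so the optimality of $M$ gives

$$\ell_{w'}\ge\ell_w-1.\tag{4}$$

If $w$ is honest, so is every worker on the path. We can then modify $M_H$ by moving each task of the path from head to tail. The optimality of $M_H$ gives

$$d_{w'}\le d_w+1.\tag{5}$$

Let $P=\{w:\ell_w>\lambda\}$. We first show that

$$|P\cap H|\le|\{h\in H:d_h>\lambda\}|.\tag{6}$$

Decompose the arcs into cycles and simple paths so that each vertex starts $(\text{out}-\text{in})_+$ paths and ends $(\text{in}-\text{out})_+$ paths. An honest $h$ with $\ell_h>\lambda\ge d_h$ starts at least one path. The endpoint $h'$ of that path is honest and has $\ell_{h'}<d_{h'}$. By (4) and (5),

$$\lambda\le\ell_{h'}<d_{h'}\le\lambda+1.$$

So $\ell_{h'}=\lambda$ and $d_{h'}=\lambda+1$, and no other path ends at $h'$. We have an injection from $\{h:\ell_h>\lambda\ge d_h\}$ into $\{h:d_h>\lambda\ge\ell_h\}$, which proves (6).

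Now let $S\supseteq P$ be the set of workers reachable from $P$. No arc leaves $S$, so $\sum_{w\in S}o_w\le\sum_{h\in S\cap H}d_h$. Every worker in $S\setminus P$ is honest and, by (4), has load exactly $\lambda$. Hence

$$\sum_{w\in P}o_w\le\sum_{h\in S\cap H}(d_h-\lambda)+\lambda|P\cap H|\le\sum_{h:d_h>\lambda}d_h,$$

where the last step uses (6). □

Order the adversaries by load, $a_1\ge\dots\ge a_k$, and charge each affected task to the holder of its incorrect copy. Adversary $i$ is charged at most $a_i$ times. If $a_i\le d_i$ for all $i$, we are done.

Otherwise let $j$ be the largest index with $a_j>d_j$. Adversaries $j+1,\dots,k$ are charged at most $d_{j+1}+\dots+d_k$ times in total. If a task is charged to one of the first $j$ adversaries, its correct copy is held by a worker of load at least $a_j>d_j$. By Lemma 3 with $\lambda=d_j$, there are at most $d_1+\dots+d_{j-1}$ such tasks. The total is at most $D_k$. □

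### A.2 Proof of Theorem 2

**Part 1.** We need one inequality about $\rho$.

**Lemma 4.** For $s>0$ and $0\le x\le\min(s,1)$,

$$\rho(s)(s-x)+(1-\rho(s))\,x\le c^*\min(s,1+x).$$

*Proof.* Note that $c^*>1/2$. If $s\le1$, the left side is $s/2$ and the minimum is $s$. If $s>2$, the left side is $x\le(1+x)/2$ and the minimum is $1+x$. If $1<s\le2$, then $1-2\rho(s)=s(s-1)\rho(s)$, so the left side equals

$$\frac{1+x(s-1)}{s+2/s-1}.$$

The numerator is at most $s$ because $x\le1$, and at most $1+x$ because $s\le2$. The denominator is at least $2\sqrt2-1$. □

Fix $\lambda\ge0$, and let $Y=\{t:u_t>0\}$. Let $E$ be the expected number of errors outside $\mathcal T_0$. We claim that

$$E\le c^*\Big(|X|+\lambda\kappa+\sum_{t\in Y}(1-\lambda|b_t|)_+\Big).\tag{7}$$

By (2), $\kappa\ge0$. If $\kappa=0$, then $X=\emptyset$ and $q=0$, so $E=0$. Assume $\kappa>0$, number the tasks as in Algorithm 2, and put

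$$x_j=\frac1\kappa\sum_{i\le j,\ i\in X}\beta_i,\qquad r_j=\min(s_j-x_j,1),\qquad r_0=0.$$

By (2), $x_j\le\min(s_j,1)$.

A task $i\in Y$ is affected with probability $q_i=\beta_i\sum_{j\ge i}\omega_j\rho(s_j)$. A task $i\in X$ is affected with probability $1-q_i=\beta_i\sum_{j\ge i}\omega_j(1-\rho(s_j))$. Exchanging the order of summation and applying Lemma 4, we get

$$E=\kappa\sum_j\omega_j\Big[\rho(s_j)(s_j-x_j)+(1-\rho(s_j))x_j\Big]\le c^*\kappa\sum_j\omega_j(x_j+r_j).$$

The terms in $x_j$ give

$$\kappa\sum_j\omega_jx_j=\sum_{i\in X}\beta_i\sum_{j\ge i}\omega_j=|X|.$$

For the terms in $r_j$, let $\alpha_i=\kappa(r_i-r_{i-1})/\beta_i$. Then $\alpha_i\in[0,1]$, $\alpha_i=0$ for $i\in X$, and $\sum_{i\le j}\alpha_i\beta_i=\kappa r_j\le\kappa$ for all $j$. Therefore

$$\kappa\sum_j\omega_jr_j=\sum_{i\in Y}\alpha_i=\sum_{i\in Y}\alpha_i(1-\lambda\beta_i)+\lambda\sum_{i\in Y}\alpha_i\beta_i\le\sum_{i\in Y}(1-\lambda\beta_i)_++\lambda\kappa.$$

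This proves (7).

Each task of $\mathcal T_0$ adds $1/2\le c^*$ to the expected error. Each task of $X\cup\mathcal T_0$ contributes exactly $1$ to the sum in (3). The total expected error is thus at most $c^*$ times the left side of (3), and hence at most $c^*(\lambda k+\delta(\lambda))$. The rule does not depend on $\lambda$, so we may minimize over $\lambda$ and apply (1).

**Part 2.** Under LINEAR$(\lambda)$, a task with $u_t\ge0$ is affected with probability $\frac12(1-\lambda u_t)_+$. A task in $X$ is affected with probability $1-q_t\le\frac12(1+\lambda|b_t|)$. By (2) and (3), the expected error is at most

$$\frac12\sum_t\big(1-\lambda(u_t)_+\big)_++\frac\lambda2\sum_{t\in X}|b_t|\le\frac12\big(\lambda k+\delta(\lambda)\big).$$

The two special cases follow from (1) and the definition of $\widehat\Phi$. □

### A.3 Proof of Theorem 3

A *block* consists of $d$ tasks, $d$ supporters who label all of them $1$, and one dissenter who labels all of them $-1$.

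**Part 1.** Present a single block, and let $q$ be the expected fraction of outputs different from $1$.

If the dissenter is the adversary, then $k=1$, every honest degree is $1$, and $qd\le cD_1=c$. If the supporters are the adversaries, then $k=d$ and $(1-q)d\le cD_d=cd$. Together these give $c\ge d/(d+1)$. Let $d\to\infty$.

**Part 2.** Take integers $j,r$ with $\alpha=j/r\in(1/2,1)$, and put $k=jd+r$. Present $r$ disjoint blocks and $k$ idle workers. In each scenario below, enough idle workers are declared adversarial to make $|A|=k$. The rule then receives the same input in all scenarios. Let $q$ be the expected fraction of its $rd$ outputs that differ from $1$.

In the first scenario all true labels are $1$, the supporters are honest, and the $r$ dissenters are adversaries. Each supporter has degree $1$ in $M_H$, so $D_k\le k$. Thus $qrd\le c(jd+r)$, that is,

$$q\le c(\alpha+1/d).$$

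In the other scenarios, a set $J$ of $j$ blocks has true label $-1$ and the remaining blocks have true label $1$. The non-idle adversaries are the supporters in $J$ and the dissenters outside $J$. They number $jd+r-j\le k$. Here $D_k\le m=rd$, so averaging the guarantee over all $J$ gives

$$\alpha(1-q)+(1-\alpha)q\le c.$$

Since $2\alpha-1>0$, the two inequalities imply

$$\alpha\le c\big[1+(2\alpha-1)(\alpha+1/d)\big].$$

Letting $d\to\infty$ gives $c\ge1/(2\alpha+1/\alpha-1)$. Letting $\alpha\to1/\sqrt2$ gives $c\ge c^*$.

**Part 3.** We repeat the indistinguishability argument of [1]. Choose $U$ with $|U|=\Phi(k)$ and $|\mathrm{PreIm}(U)|\le k$, and let $y$ and $y'$ differ exactly on $U$. Pair each $h\in\mathrm{PreIm}(U)$ with an adversary, and leave the other adversaries idle.

When the truth is $y$, the partner of $h$ labels $\mathcal T_h$ according to $y'$. When the truth is $y'$, she labels it according to $y$. The two label matrices differ by a permutation of rows, so the output has the same distribution in both cases. The two expected errors therefore sum to at least $|U|$, and $\mathrm{OPT}\ge L$. With a single honest worker $L=D_k/2$, so $c\ge1/2$. □

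### A.4 Proof of Theorem 4

**Lemma 5.** If at most $k$ workers contradict $y'$, and $X'=\{t:y'_tb_t<0\}$, then

$$|\mathcal T_0|+|X\cup X'|\le\Phi(k).$$

*Proof.* Let $A'$ be the set of workers who contradict $y'$, and let $S=\mathrm{PreIm}(\mathcal T_0\cup X\cup X')$. It suffices to show that $|S|\le k$.

A worker $h\in S\setminus A'$ agrees with both $y$ and $y'$ on all her tasks. Since $h\in S$, she has $\mathcal L_{ht}b_t\le0$ for some $t\in\mathcal T_h$. By Lemma 1, her whole vote lies on the correct labels of tasks in

$$V=\{t:y_t=y'_t,\ u_t\le0\}.$$

A worker who labels a task of $V$ incorrectly contradicts both labelings, and so lies in $A\cap A'$. Hence

$$|S\setminus A'|\le\sum_{t\in V}g_t\le\sum_{t\in V}f_t\le|A\cap A'|.$$

Consequently $|S|\le|A\cap A'|+|H\cap A'|=|A'|\le k$. □

**Lemma 6.** There are at most $2^k$ plausible labelings, and they can be listed in time $2^k\,\mathrm{poly}(|H|+k,m)$.

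*Proof.* Use the standard branching algorithm for vertex cover. While two remaining workers disagree on a task, branch on which of them to delete, up to depth $k$. At each leaf where the remaining workers have no disagreement and label every task, record the labeling they determine. There are at most $2^k$ leaves, and every recorded labeling is plausible.

Conversely, let $y'$ be plausible. Of any two workers who disagree, one contradicts $y'$. Some branch therefore deletes only workers who contradict $y'$, and it removes all disagreement within $k$ steps. The workers who do not contradict $y'$ all remain and label every task, so this branch records $y'$. □

**Part 1.** Lemma 6 gives the running time. Since $y$ is plausible, $|X|\le|X^*|$, and so $|X\setminus X^*|\le|X^*\setminus X|$. The expected error is

$$\tfrac12|\mathcal T_0|+\tfrac23|X\cap X^*|+|X\setminus X^*|+\tfrac13|X^*\setminus X|\le\tfrac23\big(|\mathcal T_0|+|X\cup X^*|\big).$$

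By Lemma 5 this is at most $\frac23\Phi(k)=\frac43L$.

**Part 2.** With $q=0$, all errors lie in $\mathcal T_0\cup X$. Lemma 5 with $y'=y$ bounds their number by $\Phi(k)=2L$.

For the hardness claim, suppose a polynomial-time rule guarantees $(1-\gamma)\Phi(k)$ for some fixed $\gamma\in(0,1)$. Let $\eta=\gamma/3$, and fix an integer $p\ge2$ with

$$\big(1+2^{-(p-1)/2}\big)^p-1\le\eta/3.$$

Given a graph on $N$ vertices, put $K=\lfloor N^{1/3}\rfloor$ and $B=\binom Kp$. Let $Q$ be the planted clique, with $Q=\emptyset$ if there is none.

*The test.* The tasks are the $p$-cliques of the graph. Let $m$ be their number, and answer "not planted" if $m=0$. Otherwise set $k=(K+1)m$ and create the following workers:

- for each vertex, $m$ workers who give label $1$ to every task containing that vertex;
- for each task, one private worker who labels only that task, with $-1$;
- $k$ idle workers.

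Run the rule on this matrix, which has polynomial size. If $Z$ of its outputs equal $-1$, answer "planted" with probability $\min(1,Z/B)$.

*A valid scenario.* Let $y_t=-1$ exactly when $t\subseteq Q$. The adversaries are the workers of the vertices in $Q$ and the private workers of the tasks not contained in $Q$. They number at most $Km+m=k$, and idle workers make up any shortfall. All other workers label correctly, and every task has an honest label. The guarantee of the rule therefore applies.

Each vertex outside $Q$ has $m$ honest workers. Hence any set $U$ of tasks with $|\mathrm{PreIm}(U)|\le k$ consists of cliques inside $Q\cup S$, for some set $S$ of $K+1$ vertices outside $Q$.

*Counting cliques.* Condition on $Q$, fix such an $S$, and let $C_S$ count the $p$-cliques in $Q\cup S$ that meet $S$. A $p$-set with $i\ge1$ vertices in $S$ needs $i(p-i)+\binom i2\ge i(p-1)/2$ random edges to be a clique. Whether or not a clique is planted,

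$$\mathbb E\,C_S\le\sum_{i=1}^p\binom{K+1}{i}\binom{K}{p-i}2^{-i(p-1)/2}=(1+o(1))B\sum_{i=1}^p\binom pi2^{-i(p-1)/2}\le(1+o(1))\frac{\eta B}3.$$

The count $C_S$ depends on $O(K^2)$ independent edges, and each changes it by $O(K^{p-2})$. Since $B=\Theta(K^p)$, McDiarmid's inequality gives $\Pr(C_S>\eta B)\le e^{-\Omega(K^2)}$. There are at most $N^{K+1}=e^{O(K\log K)}$ choices of $S$. So with probability $1-o(1)$, we have $\Phi(k)\le\eta B$ without a planted clique and $\Phi(k)\le(1+\eta)B$ with one.

*The advantage.* Without a planted clique, every output $-1$ is an error. The test answers "planted" with probability at most $\eta+o(1)$.

With a planted clique, $\min(1,Z/B)$ is at least the fraction of the $B$ tasks inside $Q$ that are labeled correctly. The test answers "planted" with probability at least

$$1-(1-\gamma)(1+\eta)-o(1)\ge\gamma-\eta-o(1).$$

Its advantage is at least $\gamma/3-o(1)$, contrary to the hypothesis. □

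### A.5 Proof of Proposition 5

Fix the input. For a plausible $y'$, the distance between $y'$ and the output of the randomized rule is a sum of independent Bernoulli variables. Its mean $\nu(y')$ is determined by the input and $y'$. By Bernstein's inequality, the distance exceeds

$$\nu(y')+\sqrt{2k\,\nu(y')}+2k/3$$

with probability at most $e^{-k}$. By Lemma 6 and $2^ke^{-k}<1$, some labeling meets this bound for all plausible $y'$ at once. Output the lexicographically first such labeling. This choice does not depend on the order of the workers. The true labeling $y$ is plausible and has $\nu(y)\le\mu$, which gives the claim. □
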